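\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Temporal Coarsening in Space-Time Multigrid for DG-SEM Advection: A Sharp Threshold at $\pi/2$ for Upwind Coarse Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far time can be coarsened in a space-time two-grid method for one-dimensional linear advection. The discretization is a discontinuous Galerkin spectral element method of degree $p$ in time and first order upwinding in space. We admit all coarse operators that keep the two-point upwind stencil in space, and ask for a fixed convergence factor, in the sense of local Fourier analysis, at every CFL number. If the number of temporal unknowns is reduced by a ratio $c<\pi/2$, a number of block Jacobi steps independent of $p$ suffices, with weights that depend on the time slab. If $c>\pi/2$, the least number of steps grows exponentially in $p$, and we find the exact base. For the usual ratio $c=2$ it is $1.232\ldots$. The lower bound holds for all temporal transfer operators and damping parameters, and under polynomial acceleration. The upper bounds are attained with a causal time stepping scheme on the coarse grid.
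\end{abstract}

\noindent\textbf{\textit{Mathematics Subject Classification 2020:}} 65M55, 65M22, 65M60, 41A20

\section{Introduction}

Discontinuous Galerkin spectral element methods (DG-SEM) in time are implicit schemes of arbitrarily high order. When many time slabs are collected in one system, multigrid can be applied in the temporal direction, with a smoother that treats the slabs concurrently. Gander and Neum\"uller \cite{GN} analyzed such a solver for DG discretizations of parabolic problems.

Versbach, Birken, Linders and Gassner \cite{VBLG} carried this local Fourier analysis (LFA) over to linear advection. Their method combines a damped block Jacobi smoother with coarsening by two, in time or in space and time. For large CFL numbers they obtain a smoothing factor $1/\sqrt2$ for every temporal degree $p$. On fixed meshes they compute two-grid factors of about $0.5$ for $p=0$ and $0.375$ for $p=1$. This suggests looking for a version of the method, with better components if necessary, whose convergence is independent of the mesh, the CFL number and the degree.

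The known obstructions do not settle whether such a version exists. De Sterck et al.\ \cite{DFKM,DFKS} bound the convergence factor of multigrid reduction in time from below when the coarse operator is a direct discretization of the advection equation. They remove that obstruction with modified semi-Lagrangian coarse operators \cite{DFKS}. Southworth \cite{S} gives tight two-level bounds for a given pair of propagators. Angel, G\"otschel and Ruprecht \cite{AGR} bound the norm of the Parareal iteration from below for any coarse method and any transfers, but for coarsening in space. Krzysik, Southworth and Wimmer \cite{KSW} find optimal transfers for a fixed smoother and a Petrov--Galerkin coarse operator, without constraints on its stencil. We know of no earlier bound for temporal coarsening that lets the smoother, the transfers and the coarse time discretization vary together.

In this article we prove such a bound, and a construction shows that its exponential rate in $p$ is exact. We keep two features of \cite{VBLG}. The coarse operator couples each spatial cell only to its upwind neighbor, and the spatial systems solved by the smoother do not depend on the temporal frequency. Let $c$ be the ratio of fine to coarse temporal unknowns. For $c<\pi/2$, any prescribed convergence factor is reached for all degrees and CFL numbers with a bounded number of smoothing steps. For $c=2$, the least number that works for all CFL numbers is $(1.232\ldots+o(1))^p$. At a given CFL number $\mu\ge16(p+1)$ and large $p$, ratio two needs at least a constant times $\min\{1.23^p,\mu/p^2\}$ steps. Steps are counted one after another and need not act on every slab, so their number measures the sequential length of the smoother.

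The threshold has a simple interpretation. DG of high degree damps a wave very little if it has more than $\pi$ unknowns per wavelength \cite{A}, as is familiar from spectral methods \cite{GO}. The coarse grid must represent all these waves, which takes two unknowns per wavelength. The same factor $\pi/2$ motivates the quadrature rules of Hale and Trefethen \cite{HT}. Counting dimensions does not, however, bound the spectral radius of a non-normal iteration. For this we use a Schwarz lemma, in the spirit of the limitations on feedback in \cite{KT} and of the potential theory of matrix iterations \cite{DTT}. The construction uses rational approximation with prescribed poles \cite{W}, de la Vall\'ee Poussin averaging, and the Parareal iteration \cite{LMT,GV}.

Section \ref{sec:problem} fixes the discretization and the solver. Section \ref{sec:prelim} estimates the stability function, and section \ref{sec:symbols} defines the admissible cycles through their symbols. The lower bound is proved in section \ref{sec:smoothing}. The construction and the main result, Theorem \ref{thm:main}, follow in section \ref{sec:twogrid}. Sections \ref{sec:examples} and \ref{sec:conclusions} contain examples and conclusions.

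\section{Problem Description}\label{sec:problem}

The model problem is $u_t+au_x=0$ with $a>0$ on a uniform mesh. The CFL number is $\mu=a\Delta t/\Delta x$.

\subsection{Discretization}

Let $p\ge1$ and $s=p+1$. On the reference slab $[0,1]$ we use $s$ Legendre--Gauss--Lobatto nodes, with diagonal weight matrix $\mathbf M$ and differentiation matrix $\mathbf D_\tau$. Set
\[
\mathbf K=\mathbf e_s\mathbf e_s^T-\mathbf D_\tau^T\mathbf M,\qquad \mathbf C=\mathbf e_1\mathbf e_s^T,\qquad (\mathbf Zv)_j=\mu(v_j-v_{j-1}).
\]
With upwind fluxes in both directions, the unknowns $\mathbf u^n$ of slab $n$ satisfy \cite{VBLG}
\begin{equation}\label{eq:scheme}
(\mathbf I\otimes\mathbf K+\mathbf Z\otimes\mathbf M)\mathbf u^n-(\mathbf I\otimes\mathbf C)\mathbf u^{n-1}=\mathbf f^n .
\end{equation}
We write the whole system as $\mathbf L\mathbf u=\mathbf f$ and denote its block diagonal part by $\mathbf A$.

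\subsection{Multigrid Solver}

A two-grid cycle has the iteration matrix
\begin{equation}\label{eq:cycle}
(\mathbf I-\mathbf B_2\mathbf L)(\mathbf I-\mathbf P\mathbf L_c^{-1}\mathbf R\mathbf L)(\mathbf I-\mathbf B_1\mathbf L),
\end{equation}
where the outer factors are products of smoothing steps. A \emph{block Jacobi step} is $\mathbf I-\boldsymbol\omega\mathbf A^{-1}\mathbf L$, where $\boldsymbol\omega$ multiplies slab $n$ by a weight $\omega_n$. In \cite{VBLG} all weights are $1/2$, the temporal transfers come from $L^2$ projection, and $\mathbf L_c$ is \eqref{eq:scheme} on a mesh with step $2\Delta t$. The spatial mesh is either kept (semi-coarsening) or agglomerated in pairs (full coarsening). We leave the weights, the temporal transfers and the coarse time discretization free.

\section{Preliminaries}\label{sec:prelim}

\subsection{DG-SEM and Lobatto IIIC Methods}

If $\mathbf Z$ is replaced by a number $z$ and $\mathbf f=0$, one slab multiplies the end value by
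\[
r(z)=\mathbf e_s^T(\mathbf K+z\mathbf M)^{-1}\mathbf e_1 .
\]
We use the following known results.

\begin{theorem}\label{thm:known}
\leavevmode
\begin{enumerate}
\item[(a)] DG-SEM in time is equivalent to the $s$-stage Lobatto IIIC method, and $r$ is the $(p-1,p+1)$ Pad\'e approximant of $e^{-z}$ \cite{BZ,HW}.
\item[(b)] If $i\le j+2$, all zeros of the numerator of the $(i,j)$ Pad\'e approximant of $e^z$ lie in the open left half-plane \cite{SV}.
\item[(c)] Ramanujan's product formula holds \cite{B}:
\[
{}_1F_1(\alpha;\beta;z)\,{}_1F_1(\alpha;\beta;-z)=\sum_{j\ge0}\frac{(\alpha)_j(\beta-\alpha)_j}{(\beta)_j(\beta)_{2j}\,j!}\,z^{2j}.
\]
\end{enumerate}
\end{theorem}

Write $r=P/Q$ with $Q$ monic of degree $s$. Then $P(z)=\frac{(2p)!}{(p-1)!}\,{}_1F_1(1-p;-2p;-z)$, a polynomial of degree $p-1$. By (b), the zeros of $P$ lie in the open right half-plane and those of $Q$ in the open left half-plane. In particular, $\det(\mathbf K+z\mathbf M)=Q(z)\det\mathbf M$.

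\subsection{Estimates for the Stability Function}

Our bounds are expressed through
\[
F(y)=\frac{|P(\ii y)|^2}{y^{2s}},\qquad U(z)=\frac{e^{-z}}{r(z)} .
\]
The function $U$ is holomorphic on the closed left half-plane.

\begin{lemma}\label{lem:F}
For real $y\neq0$,
\begin{gather}
F(y)=p(p+1)\sum_{l=1}^p\frac{(p+l)!}{(p-l)!}\binom{2l}{l+1}y^{-2l-2}\ \ge\ \frac{p^2(p+1)^2}{y^4},\label{eq:F}\\
1-|r(\ii y)|^2=\frac{y^{2s}}{|Q(\ii y)|^2},\qquad |U(\ii y)|^2=1+\frac1{F(y)}.\label{eq:axis}
\end{gather}
\end{lemma}

\begin{proof}
For $\alpha=1-p$, both sides of the product formula are polynomials in $z$ whose coefficients are rational in $\beta$ and regular at $\beta=-2p$. Inserting this value, $z=\ii y$ and $j=p-l$ gives the sum in \eqref{eq:F}. The lower bound is the term $l=1$.

The polynomial $|Q(\ii y)|^2-|P(\ii y)|^2$ is even and monic of degree $2p+2$. It is $O(y^{2p+1})$ at zero, since $r(z)=e^{-z}+O(z^{2p+1})$. Hence it equals $y^{2s}$, which gives \eqref{eq:axis}.
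\end{proof}

Thus $F$ decreases from $\infty$ to $0$ on $(0,\infty)$. When $F(y)$ is large, a wave of frequency $y$ survives for about $F(y)$ slabs.

\begin{lemma}\label{lem:left}
For $z=-x+\ii y\ne0$ with $x\ge0$,
\[
|U'(z)|\le \frac{e^x}{\sqrt{F(|z|)}},\qquad \frac{|P(z)|^2}{|z|^{2s}}\le e^{4x}F(|z|).
\]
\end{lemma}

\begin{proof}
Let $z=Re^{\ii\theta}$, and let $\zeta=\sigma e^{\ii\alpha}$ be a zero of $P$, so that $\cos\theta\le0<\cos\alpha$. Up to a term independent of $\theta$, the quantity $|(z-\zeta)(z-\bar\zeta)|^2$ equals
\[
4R^2\sigma^2\cos^2\theta-4R\sigma(R^2+\sigma^2)\cos\alpha\cos\theta\ \ge\ 0 .
\]
This expression vanishes at $\theta=\pi/2$. Taking the product over all zeros gives $|P(z)|\ge|P(\ii R)|$.

We have $U'=e^{-z}(Q'P-QP'-QP)/P^2$. The polynomial in parentheses has degree $2p$ and vanishes to order $2p$ at zero. By \eqref{eq:F} its leading coefficient has modulus $p(p+1)$. Therefore
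\[
|U'(z)|=e^x\frac{p(p+1)R^{2p}}{|P(z)|^2}\le e^x\frac{p(p+1)}{R^2F(R)}\le\frac{e^x}{\sqrt{F(R)}}.
\]

On the imaginary axis this and \eqref{eq:axis} give $|U'/U|\le1$. There also $\re(Q'/Q)>0$, so the identity $Q'/Q-P'/P=1+U'/U$ shows that $-\re(P'/P)\le2$. The maximum principle extends this bound to the left half-plane. Horizontal integration gives $|P(z)|\le e^{2x}|P(\ii y)|$. Finally, $|P(\ii y)|\le|P(\ii R)|$, because $|P(\ii y)|^2$ is a polynomial in $y^2$ with positive coefficients.
\end{proof}

The behavior of $F$ changes at $y=2s$, in line with the dispersion analysis in \cite{A}. For $0<\kappa\le1$ define
\begin{equation}\label{eq:G}
G(\kappa)=\frac{1+\beta}{1-\beta}\,e^{-2\beta},\qquad\beta=\sqrt{1-\kappa^2}.
\end{equation}
This function is continuous and strictly decreasing, with $G(1)=1$.

\begin{lemma}\label{lem:asymp}
For $\eta>0$ and all $p$ we have $F(2s(1+\eta))\le1/(8\eta)$. For fixed $0<\kappa<1$ we have $F(2s\kappa)^{1/p}\to G(\kappa)$ as $p\to\infty$.
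\end{lemma}

\begin{proof}
Since $(p+l)!/(p-l)!=\prod_{j=1}^l(p+j)(p+1-j)\le s^{2l}$, we get $F(2s(1+\eta))\le\frac14\sum_{l\ge1}(1+\eta)^{-2l}\le1/(8\eta)$.

By Stirling's formula, the logarithm of the $l$-th term of $F(2s\kappa)$ is
\[
p\int_0^{l/p}\log\frac{1-u^2}{\kappa^2}\dd u+O(\log p),
\]
uniformly in $l$. The integral is largest when its upper limit is $\beta$, and there it equals $\log G(\kappa)$. The sum has $p$ positive terms, so the limit follows.
\end{proof}

\section{Fourier Symbols}\label{sec:symbols}

Suppose that the cycle repeats after $m$ slabs and $k$ cells. It then acts on grid functions with $\mathbf u^{n-m}=w\mathbf u^n$ and $\mathbf u_{j+k}=\xi\mathbf u_j$, where $|w|=|\xi|=1$. These are the spaces of harmonics of the LFA, with $w=e^{-\ii m\theta_t}$ and $\xi=e^{\ii k\theta_x}$. We use the values on one patch of $m$ slabs and $k$ cells as coordinates.

Let $\mathbf T_k(\alpha)$ be the $k\times k$ matrix with ones on the subdiagonal, $\alpha$ in the upper right corner and zeros elsewhere. The symbol of $\mathbf Z$ is $\mathcal Z(\xi)=\mu(\mathbf I-\mathbf T_k(1/\xi))$. We multiply the symbols of $\mathbf A$, $\mathbf L$ and $\mathbf L_c$ by $\xi$, which does not change the iteration. This gives
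\[
\mathcal A(\xi)=\xi\,\mathbf I_m\otimes(\mathbf I_k\otimes\mathbf K+\mathcal Z(\xi)\otimes\mathbf M),\qquad
\cL(\xi,w)=\mathcal A(\xi)-\xi\,\mathbf T_m(w)\otimes\mathbf I_k\otimes\mathbf C,
\]
both of which are affine in $\xi$.

\begin{definition}\label{def:adm}
A cycle is \emph{admissible} if its symbol has the form
\begin{equation}\label{eq:E}
\cE(\xi,w)=\mathbf I-\frac1{q(\xi)}\bigl(\cN_0+\cN_1\cL_c^{-1}\cN_2\bigr)\cL
\end{equation}
with the following properties.
\begin{enumerate}
\item[(A1)] $\cL_c$ is an $n_c\times n_c$ matrix, affine in $\xi$, and invertible at all but finitely many points of the torus $|\xi|=|w|=1$.
\item[(A2)] $\cN_0,\cN_1,\cN_2$ are matrix polynomials in $\xi$.
\item[(A3)] $q$ is a scalar polynomial, independent of $w$, without zeros on $|\xi|=1$.
\end{enumerate}
The matrices $\cL_c$ and $\cN_i$ may depend on $w$ in any way. We call $D=\deg q$ the \emph{smoothing degree} and $ms/n_c$ the \emph{temporal coarsening ratio}.
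\end{definition}

Condition (A1) describes a coarse grid with one cell for every $k$ fine cells, and $n_c$ unknowns per cell for every $m$ slabs. Each coarse cell is coupled to its upwind neighbor only.

A block Jacobi step has the symbol $\mathbf I-\cB\cL$, where $\cB$ is a matrix polynomial divided by the determinant of one diagonal block of $\mathcal A$. This determinant satisfies (A3) and has degree at most $ks$. Denominators multiply when steps are composed. The symbol of \eqref{eq:cycle} is
\[
\mathbf I-\bigl[\cB_1+\cB_2-\cB_2\cL\cB_1+(\mathbf I-\cB_2\cL)\mathcal P\cL_c^{-1}\mathcal R(\mathbf I-\cL\cB_1)\bigr]\cL .
\]
Suppose that (A1) holds, and that the transfers are arbitrary in time and are the identity or agglomeration in space. Then $\mathcal P$ and $\mathcal R$ do not depend on $\xi$, and a cycle with $\nu$ block Jacobi steps is admissible with
\[
D\le ks\nu .
\]
Other smoothers are covered as well. For example, a Jacobi step on space-time elements has denominator $\xi$ and adds one to $D$.

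\begin{definition}\label{def:attain}
A cycle \emph{attains the factor} $\rho\in(0,1)$ if there is a polynomial $f$ of some degree $\ell\ge1$, with $f(1)=1$, such that $|f(\lambda)|\le\rho^\ell$ for every eigenvalue $\lambda$ of $\cE(\xi,w)$, wherever $\cE$ is defined on the torus.
\end{definition}

For $f(\lambda)=\lambda$ this says that the asymptotic two-grid convergence factor is at most $\rho$. Other polynomials describe accelerated iterations, with $\rho$ the factor per cycle. We take all frequencies on the torus, so $\rho$ does not depend on the size of the mesh. The computations in \cite{VBLG} use the frequencies of a fixed mesh instead.

The lower bound comes from points off the torus at which $\cL$ is singular.

\begin{lemma}\label{lem:singular}
Let $z\ne\mu$, $Q(z)\ne0$ and $w\,r(z)^m=1$. Then $\cL(\xi,w)$ is singular at $\xi=(1-z/\mu)^{-k}$.
\end{lemma}

\begin{proof}
The eigenvalues of $\mathbf T_k(1/\xi)$ are the $k$-th roots of $1/\xi$. Hence $\mathcal Z(\xi)\mathbf v=z\mathbf v$ for some $\mathbf v\ne0$. The vector with blocks $r(z)^{n-1}\,\mathbf v\otimes(\mathbf K+z\mathbf M)^{-1}\mathbf e_1$, $n=1,\dots,m$, lies in the kernel.
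\end{proof}

\section{Smoothing Analysis}\label{sec:smoothing}

No cycle changes an error in the kernel of $\cL$. We show that the coarse grid can account for only $n_c$ singular points in the unit disc. The smoother must account for the rest, which requires a high degree when they lie close to the circle.

\subsection{A Schwarz Lemma for the Two-Grid Symbol}

Let
\[
b(\xi)=\prod_\alpha\frac{\xi-\alpha}{1-\bar\alpha\xi},
\]
where $\alpha$ runs through the zeros of $q$ in the unit disc, with multiplicity. There are at most $D$ factors.

\begin{lemma}\label{lem:schwarz}
Let an admissible cycle attain the factor $\rho$. Fix $w$ with $|w|=1$ such that $\cL_c(\cdot,w)$ is invertible on the unit circle. If $\cL(\cdot,w)$ is singular at distinct points $\xi_1,\dots,\xi_n$ of the open unit disc, then
\[
\prod_{i=1}^n|b(\xi_i)|\le\rho^{\,n-n_c}.
\]
\end{lemma}

\begin{proof}
We may assume $n>n_c$ and $q(\xi_i)\ne0$ for all $i$, since otherwise the claim is trivial. Fix $\rho_1\in(\rho,1)$ and replace $\cL_c(\xi)$ by $\cL_c(\xi+\epsilon)$ in \eqref{eq:E}. For a suitable small $\epsilon$, the new matrix is invertible on the unit circle, at the zeros of $q$ and at the points $\xi_i$. By continuity, we can also keep $|f|\le\rho_1^\ell$ on the spectrum of $\cE(\xi)$ for $|\xi|=1$.

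The set $\Omega=\{\lambda:|f(\lambda)|>\rho_1^\ell\}\cup\{\infty\}$ is open in the Riemann sphere and contains $1$. It is connected by the maximum principle. With $t=1/\lambda$, define
\[
H(\xi,t)=\det\cL_c\cdot\det(q\mathbf I-tq\cE)
=\det\begin{pmatrix}(1-t)q\mathbf I+t\cN_0\cL&-t\cN_1\\ \cN_2\cL&\cL_c\end{pmatrix}.
\]
This is a polynomial in $(\xi,t)$. For $\lambda\in\Omega$ it has no zero with $|\xi|=1$. It therefore has a constant number $T$ of zeros $\zeta_1(\lambda),\dots,\zeta_T(\lambda)$ in the unit disc, counted with multiplicity. For $j\ge1$ set
\[
\sigma_j(\lambda)=\sum_{\substack{I\subset\{1,\dots,T\}\\|I|=n}}\ \prod_{i\in I}b(\zeta_i(\lambda))^j .
\]
The power sums $\sum_ib(\zeta_i)^l=\frac1{2\pi\ii}\oint_{|\xi|=1} b^l\,\partial_\xi H/H\dd\xi$ are holomorphic on $\Omega$. By Newton's identities so is $\sigma_j$, and $|\sigma_j|\le\binom Tn$.

As $t\to0$, the $\zeta_i$ converge with multiplicity to zeros of $H(\cdot,0)=q^{mks}\det\cL_c$. By (A1), at most $n_c$ of them approach zeros of $\det\cL_c$. Every other $\zeta_i$ approaches a zero of $q$, near which $\cL_c$ is invertible and $q\cE$ is bounded. For these indices $q(\zeta_i)$ is an eigenvalue of $t\,(q\cE)(\zeta_i)$, so $q(\zeta_i)=O(t)$. Since $b/q$ is bounded on the disc, also $b(\zeta_i)=O(t)$. Hence $\sigma_j=O(t^{j(n-n_c)})$.

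It follows that $\sigma_j^{\,\ell}f^{\,j(n-n_c)}$ is holomorphic on $\Omega$, including the point $\infty$. The maximum principle and $f(1)=1$ give
\[
|\sigma_j(1)|\le\binom Tn\rho_1^{\,j(n-n_c)}\qquad\text{for all }j\ge1.
\]
Put $b_I=\prod_{i\in I}b(\zeta_i(1))$. The series $\sum_{j\ge1}\sigma_j(1)v^j=\sum_Ib_Iv/(1-b_Iv)$ has a pole at $1/b_I$ whenever $b_I\ne0$. Thus $|b_I|\le\rho_1^{\,n-n_c}$ for every $I$.

Finally, $\cE(\xi_i)$ has the eigenvalue $1$ by \eqref{eq:E}. So $\xi_1,\dots,\xi_n$ occur among the $\zeta_i(1)$, and $\prod_ib(\xi_i)$ is one of the $b_I$. Let $\rho_1\to\rho$.
\end{proof}

\subsection{Weakly Damped Modes}

In this subsection we fix $Y>0$ with $F(Y)\ge100$ and set
\[
\varepsilon=F(Y)^{-1/2}\le\tfrac1{10},\qquad\Phi=(1-3\varepsilon)Y .
\]

\begin{lemma}\label{lem:curve}
There is a smooth curve $z(\phi)$, $|\phi|\le\Phi$, with $z(0)=0$ and
\[
r(z(\phi))=e^{-\ii\phi},\qquad|z(\phi)|\le Y,\qquad-\varepsilon^2\le\re z(\phi)\le0,\qquad|\ii/z'(\phi)-1|\le1.1\varepsilon .
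\]
\end{lemma}

\begin{proof}
Consider the convex set $S=\{z:|z|\le Y,\ -\varepsilon^2\le\re z\le0\}$. Lemma \ref{lem:left} gives $|U'|\le1.02\varepsilon$ on $S$. Since $|U|\ge1$ on the imaginary axis, $|U|\ge0.99$ on $S$. So $\Psi(z)=z+\log U(z)$, with $\Psi(0)=0$, is holomorphic near $S$. On $S$ it satisfies $r=e^{-\Psi}$ and $|\Psi'-1|\le1.1\varepsilon$.

For $|y|\le(1-\varepsilon)Y$, this bound and \eqref{eq:axis} give
\[
0\le\re\Psi(\ii y)\le\min\{\varepsilon^2/2,\ 1.1\varepsilon Y\}.
\]
The points $-x+\ii y$ with $0\le x\le\min\{\varepsilon^2,1.25\varepsilon Y\}$ lie in $S$, because $(1-\varepsilon)^2+(1.25\varepsilon)^2<1$. Along this segment $\re\Psi$ decreases at a rate of at least $0.89$, so it has exactly one zero.

By the implicit function theorem these zeros form a smooth curve through $0$. On it $\Psi=\ii\phi$ with $\phi$ real. Since $\Psi'\ne0$, we can use $\phi$ as the parameter, and $z'=\ii/\Psi'$. At both ends $|\phi|\ge(1-1.1\varepsilon)|z|\ge(1-1.1\varepsilon)(1-\varepsilon)Y\ge\Phi$.
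\end{proof}

\begin{lemma}\label{lem:green}
Let $\mu\ge4kY$ and $\xi(\phi)=(1-z(\phi)/\mu)^{-k}$. These points are distinct, and they lie in the open unit disc for $\phi\ne0$. For every $|\alpha|<1$,
\[
\frac1{2\pi}\int_{-\Phi}^{\Phi}\log\left|\frac{1-\bar\alpha\xi(\phi)}{\xi(\phi)-\alpha}\right|\dd\phi\le8\varepsilon^2+\frac{4Y^2}\mu .
\]
\end{lemma}

\begin{proof}
Write $\xi=|\xi|e^{\ii\vartheta}$ with $\vartheta=-k\arg(1-z/\mu)$, and let $\delta=\max_\phi(1-|\xi|)$. From $\re z\le0$ we get $|\xi|<1$ unless $z=0$, and $k|\log(1-z/\mu)|\le k|z|/\mu\le1/4$. Hence $|\vartheta|\le1/4$ and $\delta\le1/4$. Moreover,
\begin{equation}\label{eq:delta}
\delta\le\max_\phi k\log|1-z/\mu|\le\frac k\mu\Bigl(\varepsilon^2+\frac{Y^2}{2\mu}\Bigr),\qquad
\vartheta'=\frac k\mu\re\frac1{(\ii/z')(1-z/\mu)}\ge\frac k{2\mu}.
\end{equation}
The last step uses $\re(1/v)\ge1/2$ for $|v-1|<1$. In particular the points are distinct.

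The integrand equals
\[
\frac12\log\Bigl(1+\frac{(1-|\xi|^2)(1-|\alpha|^2)}{|\xi-\alpha|^2}\Bigr).
\]
If $1-|\alpha|\ge2\delta$, then $|\xi-\alpha|\ge\frac12|e^{\ii\vartheta}-\alpha|$. The integrand is then at most $4\delta$ times the Poisson kernel $(1-|\alpha|^2)/|e^{\ii\vartheta}-\alpha|^2$.

Otherwise $|\alpha|\ge1/2$ and $|\xi|\ge3/4$. If $\tau\in[-\pi,\pi]$ is the angle between $\xi$ and $\alpha$, then $|\xi-\alpha|^2\ge4|\xi||\alpha|\sin^2(\tau/2)\ge3\tau^2/(2\pi^2)$. The numerator is at most $8\delta^2$, so the integrand is at most $\frac12\log(1+64\delta^2/\tau^2)$.

In both cases the integral with respect to $\vartheta$ is at most $8\pi\delta$. Now use \eqref{eq:delta}.
\end{proof}

\subsection{Lower Bound for the Smoothing Degree}

\begin{theorem}\label{thm:lower}
Let an admissible cycle attain the factor $\rho$. For every $Y>0$ with $F(Y)\ge100$ and $4kY\le\mu$,
\begin{equation}\label{eq:lower}
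\left[\Bigl(1-\frac3{\sqrt{F(Y)}}\Bigr)\frac Y\pi-\frac{n_c}m\right]\log\frac1\rho\ \le\ D\left(\frac8{F(Y)}+\frac{4Y^2}\mu\right).
\end{equation}
\end{theorem}

\begin{proof}
Let $w=e^{\ii\theta}$. By Lemmas \ref{lem:singular} and \ref{lem:curve}, $\cL(\xi(\phi),w)$ is singular whenever $m\phi\equiv\theta\pmod{2\pi}$. For all but finitely many $w$, Lemma \ref{lem:schwarz} therefore gives
\[
\sum_{\substack{|\phi|\le\Phi\\ m\phi\equiv\theta}}\Bigl(\log\frac1\rho+\log|b(\xi(\phi))|\Bigr)\le n_c\log\frac1\rho .
\]
Averaging over $\theta\in[0,2\pi)$ turns the sum into $\frac m{2\pi}\int_{-\Phi}^\Phi\dd\phi$. Hence
\[
\Bigl(\frac\Phi\pi-\frac{n_c}m\Bigr)\log\frac1\rho\le\frac1{2\pi}\int_{-\Phi}^\Phi\log\frac1{|b(\xi(\phi))|}\dd\phi .
\]
Apply Lemma \ref{lem:green} to each factor of $b$.
\end{proof}

\section{Two-Grid Analysis}\label{sec:twogrid}

We now construct a cycle with slightly more than $Y/\pi$ coarse unknowns per slab and about $F(Y)\log F(Y)$ smoothing steps.

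\subsection{The Coarse Propagator}

The coarse scheme will replace $m$ slabs by one step with a propagator $g\approx r^m$. The error has to be small compared with the dissipation $1-|r|^2$, which is exponentially small in $p$ over most of the resolved band.

\begin{lemma}\label{lem:approx}
For $0<\eta\le1/10$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. Let $p\ge1$ and $0<\rho<1$, let $Y>0$ satisfy $F_0:=F(Y)\ge\eta^{-4}$, and let $m\ge C_\eta F_0\log(F_0/\rho)$ be an integer. Then there is a real rational function $g$, with $g(\infty)=0$ and all poles in the open left half-plane, such that
\[
\deg g\le(1+9\eta)\frac{mY}\pi,\qquad|r^m-g|\le\frac\rho2\,(1-|r|^2)\quad\text{on }\ii\mathbb R .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:F}, $YF_0^{1/4}\ge s/\sqrt2\ge1$. By enlarging $C_\eta$ we may therefore assume that $m$ and $mY/s$ exceed any given constant depending on $\eta$. This is what ``large'' means below. Write $t=-x+\ii y$ and $R=|t|$, and set
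\[
x_0=\frac1{16F_0},\qquad x_1=\frac{\eta^2Y}2\ge\frac12F_0^{-3/4}\ge x_0 .
\]

\emph{Step 1: the poles.} Let
\[
\Delta=\frac{2\pi(1-2\eta)}{(1+3\eta)m},\qquad J=\Bigl\lceil\frac{(1+\eta)Y}\Delta\Bigr\rceil,\qquad
B(z)=\prod_{j=-J}^J\frac{z-2x_1-\ii j\Delta}{z+2x_1-\ii j\Delta}.
\]
Then $|B|=1$ on the imaginary axis and $|B|\ge1$ to its left. Since $\eta\le1/10$, we have $\deg B\le(1+8\eta)mY/\pi+3$. For $0\le x\le x_1$ and $|y|\le Y$,
\[
\log|B(t)|=\int_{2x_1-x}^{2x_1+x}\ \sum_{j=-J}^J\frac u{u^2+(y-j\Delta)^2}\dd u .
\]
Here $x_1\le u\le3x_1$, and the points $j\Delta$ extend at least $\eta Y$ to each side of $y$. So $\Delta$ times the sum is at least
\[
2\int_\Delta^{\eta Y}\frac{u\dd v}{u^2+v^2}\ge\pi-\frac{2\Delta}u-\frac{2u}{\eta Y}\ge\pi-\frac{8\pi}{\eta^2mY}-3\eta\ge\pi(1-2\eta)
\]
for large $mY$. Consequently
\begin{equation}\label{eq:B}
|B(t)|\ge e^{(1+3\eta)mx}\qquad(0\le x\le x_1,\ |y|\le Y).
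\end{equation}

\emph{Step 2: a contour.} For $0<R\le Y$ let $X(R)=\min\{x_1,\frac14\log F(R)\}$. This function is continuous, non-increasing and at least $x_0$. Let $R_0\in(0,Y)$ solve $X(R_0)=R_0$.

The contour $\Gamma$ is symmetric about the real axis and oriented upwards. Its upper half starts at $-R_0$ and runs through the points of modulus $R\in[R_0,Y]$ and real part $-X(R)$. It then follows the circle $R=Y$ until $x=x_0$, and continues vertically. Along the upper half, $y$ increases and $x\ge x_0$ does not increase. Using $|\mathrm dt|\le|\mathrm dy|+|\mathrm dx|$, we obtain
\begin{equation}\label{eq:length}
\int_\Gamma\frac{|\mathrm dt|}{|z-t|^2}\le\frac{\pi+2}{x_0}\qquad(z\in\ii\mathbb R).
\end{equation}

Suppose that $R\le Y$ and $0\le x\le X(R)$. Then $e^x\le F(R)^{1/4}\le\eta\sqrt{F(R)}$. Integrating the bound of Lemma \ref{lem:left} horizontally from $\ii y$ gives
\[
|U(t)|\ge1-\frac{e^x-1}{\sqrt{F(R)}}\ge1-\eta+\eta e^{-x}\ge e^{-\eta x},\qquad\text{so}\qquad|r(t)|\le e^{(1+\eta)x}.
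\]
Suppose instead that $R\ge Y$ and $0\le x\le x_0$. We integrate along the circular arc from $\pm\ii R$ to $t$, of length at most $\pi x_0/2$. Since $F(R)^{-1/2}\le|U(\ii R)|$, we get
\[
|U(t)|\ge(1-2x_0)|U(\ii R)|\ge(1-2x_0)\sqrt{1+16x_0}\ge e^{2x_0},\qquad\text{so}\qquad|r(t)|\le e^{-x_0}.
\]
In particular, all zeros of $Q$ lie strictly to the left of $\Gamma$.

\emph{Step 3: the integrand.} Let $W=z^{2s}/Q^2$, so that $|W|=1-|r|^2$ on $\ii\mathbb R$ by \eqref{eq:axis}. Define
\[
h=\frac{r^m}{WB}=\frac{r^{m-2}}B\,\frac{P^2}{z^{2s}},\qquad h_0=F_0e^{-\eta mx_0/2}.
\]
On the part of $\Gamma$ with $R\le Y$, Step 2, Lemma \ref{lem:left} and \eqref{eq:B} give $|h|\le e^{(4-2\eta m)x}F(R)\le e^{-\eta mx}F(R)$ for large $m$. At each point of this part, one of the following holds:
\begin{itemize}
\item $R=Y$, and $F(R)=F_0$;
\item $x=\frac14\log F(R)$, and $F(R)=e^{4x}$;
\item $x=x_1\le R$, and $F(R)\le(Y/R)^{2s}F_0\le(2/\eta^2)^{2s}F_0$ by \eqref{eq:F}.
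\end{itemize}
For large $m$ and $mY/s$ we have $F(R)\le F_0e^{\eta mx/2}$ in all three cases, and hence $|h|\le h_0$. On the part with $R\ge Y$ we have $|h|\le e^{-(m-6)x_0}F(R)\le h_0(Y/R)^4$, again by \eqref{eq:F}. Since $|Y-t|\le2\max\{Y,R\}$,
\begin{equation}\label{eq:h}
|h(t)|\,\frac{|Y-t|^2}{Y^2}\le4h_0\qquad(t\in\Gamma).
\end{equation}

\emph{Step 4: the approximant.} Let $\psi(z)=(Y-z)/(Y+z)$ and $n=\lceil Y\rceil$. For $0\le j<n$, let $h_j^+$ be the sum of the principal parts of $h\psi^{-j}$ at the zeros of $Q$. Set
\[
g_j=r^m-WB\psi^jh_j^+=WB\psi^j\,(h\psi^{-j}-h_j^+),\qquad g=\frac1n\sum_{j=0}^{n-1}g_j .
\]
These are real rational functions. The first expression shows that $g_j$ is holomorphic on the closed right half-plane and vanishes at infinity. In the second, the last factor is holomorphic on the open left half-plane. So the denominator of $g$ divides the product of the denominators of $W$, $B$ and $\psi^{n-1}$. For large $m$ and $mY/s$,
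\[
\deg g\le2s+\deg B+Y\le(1+9\eta)\frac{mY}\pi .
\]

\emph{Step 5: the error.} Let $z\in\ii\mathbb R$. Closing $\Gamma$ to the left, the residue theorem gives $r^m-g=WBe$ with
\[
e(z)=\frac1{2\pi\ii}\int_\Gamma V(z,t)\frac{h(t)}{z-t}\dd t,\qquad V(z,t)=\frac1n\sum_{j=0}^{n-1}\Bigl(\frac{\psi(z)}{\psi(t)}\Bigr)^j .
\]
We have $|\psi(z)/\psi(t)|\le1$ and
\[
1-\frac{\psi(z)}{\psi(t)}=\frac{2Y(z-t)}{(Y+z)(Y-t)},\qquad\text{so}\qquad|V(z,t)|\le\frac{|Y+z||Y-t|}{Y^2|z-t|}.
\]
Also $|Y+z|=|Y-z|\le|Y-t|+|z-t|$ and $|Y-t|\ge|t|$. Therefore
\[
\frac{|V(z,t)|}{|z-t|}\le\frac{|Y-t|^2}{Y^2}\Bigl(\frac1{|z-t|^2}+\frac1{|z-t||t|}\Bigr)\le\frac{|Y-t|^2}{Y^2}\Bigl(\frac3{2|z-t|^2}+\frac1{2|t|^2}\Bigr).
\]
By \eqref{eq:length} and \eqref{eq:h}, $|e(z)|\le7h_0/x_0=112F_0^2\,e^{-\eta m/(32F_0)}$. This is at most $\rho/2$ if $C_\eta$ is large enough. Since $|WB|=1-|r|^2$ on $\ii\mathbb R$, the proof is complete.
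\end{proof}

\subsection{Convergence of the Cycle}

Take $g$ from Lemma \ref{lem:approx} and let $n_c=\deg g$. A companion matrix gives a real representation $g(z)=\mathbf c_2^T(\mathbf K_c+z\mathbf I)^{-1}\mathbf c_1$ of size $n_c$. Divide the slabs into consecutive groups of $m$. One cycle consists of three stages.
\begin{enumerate}
\item For $i=1,\dots,m$, perform a block Jacobi step with weight $1$ on the $i$-th slab of each group and weight $0$ on all other slabs.
\item Let $\mathbf d^j$ be the residual at the first temporal node of group $j$. Solve
\[
(\mathbf I\otimes\mathbf K_c+\mathbf Z\otimes\mathbf I)\mathbf v^j-(\mathbf I\otimes\mathbf c_1\mathbf c_2^T)\mathbf v^{j-1}=\mathbf d^j\otimes\mathbf c_1 ,
\]
with $\mathbf v^0=0$ in the case of an initial value problem.
\item Add $(\mathbf I\otimes\mathbf c_2^T)\mathbf v^j$ to the values at the last temporal node of group $j$.
\end{enumerate}
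The coarse problem is a time stepping scheme of the same form as \eqref{eq:scheme}. Neither its temporal matrices nor the transfers depend on $\mu$. Each slab is solved once per cycle.

\begin{theorem}\label{thm:upper}
Under the assumptions of Lemma \ref{lem:approx}, this cycle is admissible with $k=1$ and $D\le sm$. Its temporal coarsening ratio is at least $\pi s/((1+9\eta)Y)$. It attains the factor $\rho$ for every $\mu>0$, without acceleration.

Moreover, consider the initial value problem for \eqref{eq:scheme} on any number of groups, where $\mathbf Z$ is any matrix with $\re\langle\mathbf Zv,v\rangle\ge0$ in some inner product. Let $\boldsymbol\epsilon^j$ be the error at the last node of group $j$. Then each cycle multiplies $(\sum_j\|\boldsymbol\epsilon^j\|^2)^{1/2}$ by at most $\rho$.
\end{theorem}

\begin{proof}
On $\ii\mathbb R$ we have $|r^m-g|\le\frac\rho2(1-|r|^m)$, and hence $1-|g|\ge\frac12(1-|r|^m)$. It follows that
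\begin{equation}\label{eq:key}
|r^m-g|+\rho|g|\le\rho .
\end{equation}
The left side is subharmonic and vanishes at infinity, so \eqref{eq:key} holds for $\re z\ge0$. In particular $|g|<1$ for $\re z>0$. Also $g(0)=r(0)^m=1$.

Replace $\mathbf Z$ by $z$, and write $w$ for the shift $\boldsymbol\epsilon^j\mapsto\boldsymbol\epsilon^{j-1}$. After stage 1, the whole error depends only on the old values $\boldsymbol\epsilon$. Its end values are $wr^m\boldsymbol\epsilon$, and $\mathbf d=w(1-wr^m)\boldsymbol\epsilon$. Stage 2 gives $\mathbf c_2^T\mathbf v=g(1-wg)^{-1}\mathbf d$. Stage 3 subtracts this from the end errors, which yields the Parareal formula \cite{GV}
\begin{equation}\label{eq:parareal}
\boldsymbol\epsilon\mapsto w\,(r^m-g)(1-wg)^{-1}\boldsymbol\epsilon .
\end{equation}

In the LFA, $z=\mu(1-1/\xi)$ has positive real part unless $\xi=1$. The coarse symbol is affine in $\xi$, with determinant $\xi^{n_c}\det(\mathbf K_c+z\mathbf I)(1-wg(z))$. On the torus it is singular only at $\xi=w=1$. So the cycle is admissible, and the bounds on $D$ and the ratio follow from section \ref{sec:symbols} and Lemma \ref{lem:approx}. The symbol $\cE$ has rank at most one, and its only possible nonzero eigenvalue is the multiplier in \eqref{eq:parareal}. By \eqref{eq:key} its modulus is at most $\rho$.

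For the initial value problem, $w$ is a nilpotent matrix of norm at most one. Then \eqref{eq:parareal} is a matrix-valued rational function of $z$ without poles in $\re z\ge0$. The Neumann series and \eqref{eq:key} bound its norm there by $\rho$. By the matrix-valued von Neumann inequality \cite{P}, applied to the contraction $(\mathbf I-\mathbf Z)(\mathbf I+\mathbf Z)^{-1}$, the same bound holds with $\mathbf Z$ in place of $z$.
\end{proof}

\subsection{The Threshold}

\begin{definition}
For $c>1$ and $0<\rho<1$, let $\nu_p(c,\rho)$ be the least integer $\nu\ge1$ with the following property. For every $\mu>0$, the factor $\rho$ is attained by some admissible cycle with $k\in\{1,2\}$, temporal coarsening ratio at least $c$, and $D\le ks\nu$.
\end{definition}

The cycle, including its period $m$, may be chosen anew for each $\mu$. The bound on $D$ allows $\nu$ block Jacobi steps, or any other smoother of the same degree.

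\begin{theorem}\label{thm:main}
Let $c>1$, $0<\rho<1$ and $\kappa=\pi/(2c)$, and let $G$ be given by \eqref{eq:G}.
\begin{enumerate}
\item[(i)] If $c<\pi/2$, then $\nu_p(c,\rho)\le C(c)\log(2/\rho)$ for all $p\ge1$.
\item[(ii)] If $c\ge\pi/2$, then $\displaystyle\lim_{p\to\infty}\nu_p(c,\rho)^{1/p}=G(\kappa)$.
\item[(iii)] If $c>\pi/2$ and $1<\gamma<G(\kappa)$, there are $C_0>0$ and $p_0$, depending only on $c$ and $\gamma$, such that the following holds for $p\ge p_0$ and $\mu\ge16s$. If an admissible cycle with $k\in\{1,2\}$, ratio at least $c$ and $D\le ks\nu$ attains the factor $\rho$, then
\[
\nu\ge C_0\min\{\gamma^p,\ \mu/p^2\}\,\log(1/\rho).
\]
\end{enumerate}
The upper bounds in (i) and (ii) are attained by the cycle of Theorem \ref{thm:upper}.
\end{theorem}

\begin{proof}
(i) Choose $0<\eta\le1/10$ with $(1+9\eta)(1+\eta)c\le\pi/2$, and choose $Y$ with $F(Y)=\eta^{-4}$. Lemma \ref{lem:asymp} gives $Y\le2s(1+\eta)$. The cycle of Theorem \ref{thm:upper} then has ratio at least $c$, and we can take $\nu=m=\lceil C_\eta\eta^{-4}\log(\eta^{-4}/\rho)\rceil$.

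(iii) Choose $\kappa'\in(\kappa,1)$ with $G(\kappa')>\gamma$, and let $Y=2s\kappa'$. Then $4kY\le\mu$, and Lemma \ref{lem:asymp} gives $F(Y)\ge\gamma^p$ for large $p$. Also $n_c/m\le s/c=2s\kappa/\pi$. For large $p$, inequality \eqref{eq:lower} therefore gives
\[
\frac{s(\kappa'-\kappa)}\pi\log\frac1\rho\le2s\nu\Bigl(8\gamma^{-p}+\frac{16s^2}\mu\Bigr),
\]
which proves the claim.

(ii) For $c>\pi/2$, let $\mu\to\infty$ in (iii) and then $\gamma\to G(\kappa)$. This gives $\liminf\nu_p^{1/p}\ge G(\kappa)$. For $c=\pi/2$ the same bound is trivial. For the upper bound, fix $0<\eta\le1/10$ and let $Y=2s\kappa/(1+9\eta)$. By Lemma \ref{lem:asymp}, Theorem \ref{thm:upper} applies for large $p$. It gives a cycle of ratio at least $c$ with $\lceil C_\eta F(Y)\log(F(Y)/\rho)\rceil$ steps. Hence $\limsup\nu_p^{1/p}\le G(\kappa/(1+9\eta))$. Let $\eta\to0$.
\end{proof}

\section{Examples}\label{sec:examples}

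Evaluating \eqref{eq:G} gives the following growth of $\nu_p(c,\rho)$, with rounded bases.
\[
\begin{array}{c|ccccc}
c&3/2&\pi/2&2&4&8\\\hline
\nu_p(c,\rho)&O(1)&e^{o(p)}&1.232^{\,p+o(p)}&3.80^{\,p+o(p)}&14.3^{\,p+o(p)}
\end{array}
\]

Both coarsening strategies of \cite{VBLG} have $m=2$ and $n_c=s$, so their ratio is two. Change the weights, the temporal transfers and the coarse time discretization in any way that preserves (A1), and add any polynomial acceleration. By Theorem \ref{thm:main}(iii), the factor attained with $\nu$ smoothing steps still satisfies
\[
\rho\ge1-C\nu\bigl(1.23^{-p}+p^2/\mu\bigr)\qquad(p\ge p_0,\ \mu\ge16s),
\]
with absolute constants $C$ and $p_0$. For fixed $\nu$, the right side tends to one as $p\to\infty$ and $\mu/p^2\to\infty$. The same holds if the time step is kept and the number of nodes per slab is halved.

A V-cycle that coarsens only in time also has the form \eqref{eq:E}. In that case $\cL_c$ is the coarsest operator and $q$ collects the denominators of the smoothers on all levels. With factor two between levels, the columns $c=4$ and $c=8$ thus bound from below the total number of block Jacobi steps in V-cycles with three and four levels.

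\section{Conclusions}\label{sec:conclusions}

For admissible cycles, convergence that is uniform in the mesh, the CFL number and the temporal degree is possible with boundedly many smoothing steps if the temporal coarsening ratio is below $\pi/2$. It is impossible if the ratio is above $\pi/2$, and the number of steps then grows exponentially with base $G(\pi/(2c))$. In particular, no admissible tuning of the solver in \cite{VBLG} makes coarsening by two robust in the degree.

The restriction to the upwind coarse stencil matters: the lower bound does not cover semi-Lagrangian coarse operators such as those in \cite{DFKS}, nor smoothers whose spatial solves depend on the temporal frequency. Theorem \ref{thm:main}(iii) gives its full exponential bound only at exponentially large CFL numbers, and we have not shown that the term $\mu/p^2$ is sharp. The constants in the construction are large, so it establishes what is possible and is not a tuned solver. Whether $\nu_p(\pi/2,\rho)$ stays bounded remains open.

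\end{document}
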